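# DENOISING WEIERSTRASS-TYPE SIGNALS BEYOND THE CRITICAL SCALE: OPTIMAL RATES AND RECOVERY OF THE LOCAL REGULARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the denoising, in Gaussian white noise of variance $1/N$, of periodic non-Lipschitz signals satisfying $f=g+w\cdot f\circ T$. The expanding circle map $T$, the weight $w$ and the function $g$ are all unknown. They range over a compact class bounded in $C^s$, $s>1$, with $1/T'<w<1$. Such signals may be multifractal, with a nowhere continuous Hölder exponent. We determine the exact order of the local minimax risk at interior points of the class. It is given by the multifractal spectrum of the signal, and is polynomially smaller than the risk of ideal wavelet shrinkage. The same denoiser recovers the Hölder exponents of all points at once, at a polynomial rate, up to a small change of time. For $s\ge2$, a polynomial-time denoiser also has both properties, with a logarithmic loss in the risk and a possibly slower polynomial rate for the exponents.

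## 1. INTRODUCTION AND MOTIVATIONS

In many signals, such as heartbeat intervals, the way irregularity varies in time carries useful information. A denoiser should then return a signal that is close to the original and has the same local regularity. We consider this problem for the observations

$$dY(x)=f(x)\,dx+N^{-1/2}dB(x),\qquad x\in[0,1],\quad N=2^n,\tag{1}$$

where $B$ is a Brownian motion. Equivalently, every wavelet coefficient of $f$ is observed with an independent Gaussian error of variance $1/N$.

Wavelet thresholding does not meet the second requirement. Near a point with exponent $\alpha$, the coefficients sink below the noise at the *critical scale* $j=n/(1+2\alpha)$, and the finer ones are erased. Echelard and Lévy-Véhel [8], following a principle of Coifman and Sowa [5], proposed to extrapolate these coefficients from the coarse ones. Their method restores the rate of decay of the coefficients above a given point. Under conditions on that decay, it estimates the exponent within $O(\log n/n)$. It is stated for points where the pointwise and local exponents coincide.

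This leaves two questions. Can one extrapolate the fine structure itself, and not only its size? Can one preserve the regularity of a multifractal signal at all points simultaneously?

The test signal of [8] suggests where to look. For an integer $\lambda\ge2$, the Weierstrass function $W(x)=\sum_{k\ge0}\lambda^{-k\alpha}\sin(2\pi\lambda^kx)$ satisfies $W(x)=\sin 2\pi x+\lambda^{-\alpha}W(\lambda x)$. We keep only the form of this relation,

$$f(x)=g(x)+w(x)f(Tx),\tag{2}$$

and let $T,w,g$ be unknown functions of smoothness $s>1$. These *Weierstrass-type* functions are standard deterministic models in multifractal analysis [3, 11, 13]. Arbitrarily small changes of $w$ turn $W$ into a signal whose exponent takes different values on dense sets.

Relations between scales have been exploited before. Arneodo, Bacry and Muzy [1] use wavelet maxima to find the dynamics behind a fractal. Ghazel, Freeman and Vrscay [9] denoise images by fractal coding, which rests on the collage theorem [2]. Zontak, Mosseri and Irani [17] use the recurrence of patches across scales. We know of no earlier risk bound for (2) with an unknown nonlinear $T$. The closest minimax result is due to Gloter and Hoffmann [10]. Over Besov-type classes associated with a spectrum $D$, they show that the optimal squared $L^2$ error is $N^{\kappa_1-1}$ up to logarithms, where $\kappa_1=\max_h D(h)/(1+2h)$.

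For the classes of signals defined in Section 2, both questions have a positive answer.

- **Risk.** At interior points of the class, the local minimax squared error has the exact order $N^{\kappa_s-1}$, where
$$\kappa_s=\max_h\frac{D(h)}{1+2h+(s-1)\zeta(2)}.\tag{3}$$
Here $D$ is the spectrum of $f$ and $\zeta$ is its scaling function. One denoiser attains this order without knowing them. Ideal wavelet shrinkage cannot improve on $N^{\kappa_1-1}$. For $W$, the fine structure is recovered up to the scale $n/(1/s+2\alpha)$ instead of $n/(1+2\alpha)$.
- **Regularity.** After a change of time close to the identity, the Hölder exponents of the denoised signal are uniformly close to those of $f$. For each fixed signal the expected error is polynomially small, and is at most $N^{-1/2+O(1/s)}$. No method improves on $N^{-1/2}$ locally uniformly. For multifractal signals of unknown position, the change of time is necessary.
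- **Computation.** A polynomial-time scheme attains the optimal risk up to logarithms. When $s\ge2$, it can also be made to recover all the exponents at a polynomial rate.

Section 2 describes the local regularity of the solutions of (2) and how they depend on $(T,w,g)$. Section 3 presents the denoiser and proves its optimality. Section 4 deals with the recovery of the regularity, and Section 5 with computation.

## 2. LOCAL REGULARITY OF WEIERSTRASS-TYPE SIGNALS

### 2.1 Definitions and basic facts

Signals are real and 1-periodic, and $\|\cdot\|$ is the norm of $L^2[0,1]$. For an interval $I$, set $\omega(I)=\sup_If-\inf_If$. The pointwise Hölder exponent is

$$\alpha_f(x)=\liminf_{I\ni x,\ |I|\to0}\frac{\log\omega(I)}{\log|I|}.$$

This agrees with the usual definition for exponents below 1, the only ones our signals have.

Fix $s>1$ and put $p=\lceil s\rceil-1$. A function is $C^s$ if its $p$-th derivative is $(s-p)$-Hölder. A *generator* is a triple $\theta=(T,w,g)$ of $C^s$ functions on $\mathbb R$ such that $w$ and $g$ are periodic, $T(x+1)=T(x)+b$ for an integer $b$, and

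$$0<w<1,\qquad wT'>1.$$

Write $w_k=\prod_{i<k}w\circ T^i$. The unique bounded solution of (2) is $f_\theta=\sum_{k\ge0}w_k\cdot g\circ T^k$. We set

$$|\theta-\tilde\theta|=|T-\tilde T|+|w-\tilde w|+|g-\tilde g|,\qquad d(\theta,\tilde\theta)=\sup_{[0,1]}|\theta-\tilde\theta|.$$

A *class* is a set $\Theta$ of generators that is bounded in $C^s[0,1]$, is compact for $d$, and contains no $\theta$ for which $f_\theta$ is Lipschitz. A generator is *interior* if $\Theta$ contains all its periodic perturbations of small enough $C^s$ norm.

We fix a class $\Theta$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Theta$ and $s$ unless otherwise stated, and all intervals have bounded length. On bounded subsets of $C^s$ we have the interpolation inequality

$$\|u'\|_\infty\lesssim\|u\|_\infty^{1-1/s}.\tag{4}$$

Hence $\Theta$ is compact in $C^1$, and there are constants such that, throughout $\Theta$,

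$$w\le\bar w<1,\qquad wT'\ge\Lambda>1,\qquad 0<\alpha_-\le\frac{-\log w}{\log T'}\le\alpha_+<1.$$

The series for $f_\theta$ shows that $\theta\mapsto f_\theta$ is continuous in the uniform norm.

We use the following classical facts about expanding maps [14]. Let $\varphi$ be periodic and Hölder, and write $S_k\varphi=\sum_{i<k}\varphi\circ T^i$.

- *Bounded distortion.* If $|T^kx-T^kx'|\lesssim1$, then $|S_k\varphi(x)-S_k\varphi(x')|$ is bounded in terms of the Hölder norm of $\varphi$.
- *Pressure.* The pressure $P(\varphi)$ is nondecreasing in $\varphi$ and invariant under conjugacy. Moreover $P(\varphi+c)=P(\varphi)+c$ and $P(-\log T')=0$.
- *Conformal measure.* If $P(\varphi)=0$, there is a periodic measure $\nu$, of mass one per period, such that $\nu(I)=\int_{T^kI}\exp(S_k\varphi\circ T^{-k})\,d\nu$.

The *scaling function* $\zeta(q)$ is defined by

$$P\big(q\log w-(1-\zeta(q))\log T'\big)=0.$$

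By the properties of $P$, it is continuous and increasing, and $q\alpha_-\le\zeta(q)\le q\alpha_+$ for $q\ge0$. We write $\zeta_2=\zeta(2)$.

The next lemma is essentially due to Bedford [3]; see also [13, Lemma 10]. We prove it because we need uniform constants.

**Lemma 2.1.** *Let $f=f_\theta$ with $\theta\in\Theta$, and let $k(I)$ be the least $k\ge0$ with $|T^kI|\ge2$.*

(a) *For $x\in I$ and $k=k(I)$, we have $|I|\asymp1/(T^k)'(x)$ and $\omega(I)\asymp w_k(x)$. In particular $\omega(TI)\asymp\omega(I)$.*

(b) *If $J\subset I$, then $(|J|/|I|)^{\alpha_+}\lesssim\omega(J)/\omega(I)\lesssim(|J|/|I|)^{\alpha_-}$.*

(c) *For every constant $v$, $\int_I(f-v)^2\gtrsim|I|\,\omega(I)^2$.*

(d) *For $0\le q\le2$, there is a periodic measure $\mu_q$, of mass one per period, with $\mu_q(I)\asymp\omega(I)^q|I|^{1-\zeta(q)}$.*

*Proof.* The estimate of $|I|$ is bounded distortion. By (2),

$$f(x)-f(x')=w(x)[f(Tx)-f(Tx')]+O(|x-x'|).$$

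Iterate this $k$ times, and suppose that $y=T^kx$ and $y'=T^kx'$ satisfy $|y-y'|\le2\sup T'$. The $i$-th error is of order $w_i(x)|T^ix-T^ix'|\lesssim\Lambda^{i-k}w_k(x)|y-y'|$. Therefore

$$\big|f(x)-f(x')-w_k(x)[f(y)-f(y')]\big|\le A_0\,w_k(x)|y-y'|,\tag{5}$$

where $A_0$ depends only on $s$, $\bar w$, $\Lambda$ and the $C^s$ bound. This gives $\omega(I)\lesssim w_k(x)$.

For the converse, put

$$a(f)=\max_{|y-y'|\le1}\big(|f(y)-f(y')|-A_0|y-y'|\big).$$

This is positive because $f$ is not Lipschitz. It is continuous in $f$, so it is bounded below on $\Theta$. The closure of $T^kI$ contains an integer translate of a maximizing pair. Thus (5) gives $\omega(I)\gtrsim a(f)w_k(x)$, which proves (a).

For (b), take $x\in J$. The ratios $\omega(J)/\omega(I)$ and $|J|/|I|$ are comparable to the products of $w(T^ix)$ and of $1/T'(T^ix)$ over $k(I)\le i<k(J)$.

For (c), note that $|f-v|\ge\omega(I)/2$ at some point of $\bar I$. By (b), it stays above $\omega(I)/4$ on a fixed fraction of $I$.

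For (d), take the conformal measure of $q\log w-(1-\zeta(q))\log T'$, and use (a) and bounded distortion. ∎

We shall often use two consequences of (b). First, $|I|\lesssim|I|^{\alpha_+}\lesssim\omega(I)\lesssim|I|^{\alpha_-}$. Second, two intervals of comparable lengths, whose distance is at most of the order of their length, have comparable oscillations.

The proof also shows that, for generators obeying the same numerical bounds, $f_\theta$ is non-Lipschitz exactly when $a(f_\theta)>0$. This condition is open. Consequently, **every generator with a non-Lipschitz signal is interior to some class**, namely a small closed $C^s$ ball around it.

By (d), $\zeta$ depends only on $f$. Define $\kappa=\kappa_s(\theta)\in(0,1)$ as the unique solution of

$$\zeta(2\kappa)+\kappa\big(1+(s-1)\zeta_2\big)=1.\tag{6}$$

Define $\kappa_1$ in the same way, with 1 in place of $s$. Then $\kappa_s<\kappa_1$ and $\kappa_s\le1/(1+2s\alpha_-)$.

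With $D(h)=\inf_q(qh+1-\zeta(q))$, Legendre duality turns (6) into (3). By [13, Theorem 3], $D(h)$ is the Hausdorff dimension of $\{\alpha_f=h\}$ for $h$ in the interior of the range of exponents, or for the single exponent in the monofractal case. Our proofs use only (6).

The relevant size of an interval will be

$$Q(I)=\mu_2(I)|I|^{s\zeta_2}\asymp\omega(I)^2|I|^{1+(s-1)\zeta_2}.\tag{7}$$

For $0<t<1$, let $\mathcal P(t)$ be the partition of $[0,1)$ into maximal dyadic intervals with $Q(I)\le t$. We write $3I$ for the interval with the same centre as $I$ and three times its length.

**Lemma 2.2.** *We have $\#\mathcal P(t)\asymp t^{-\kappa}$. Each $I\in\mathcal P(t)$ satisfies*

$$Q(I)\asymp t,\qquad t^{1/(1+2s\alpha_-)}\lesssim|I|\lesssim t^{1/(1+2s)}.$$

*If $I,J\in\mathcal P(t)$ and $3I$ meets $3J$ modulo 1, then $|I|\asymp|J|$. The same statements hold with 1 in place of $s$.*

*Proof.* An interval and its parent have comparable values of $Q$, so $Q(I)\asymp t$. By (6) and (7), $Q(I)^\kappa\asymp\mu_{2\kappa}(I)$. Summing over $I$ gives the cardinality. The bounds on $|I|$ follow from $|I|^{1+2s}\lesssim Q(I)\lesssim|I|^{1+2s\alpha_-}$. Finally, if $|J|\le|I|$ and the triples meet, then $\mu_2(J)\le\mu_2(7I)\lesssim\mu_2(I)$. Hence $t\lesssim Q(J)\lesssim t(|J|/|I|)^{s\zeta_2}$. ∎

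### 2.2 Changing the generator

We start with a form of the collage theorem [2]. It does not require $f_\theta$ to be non-Lipschitz.

**Lemma 2.3.** *For periodic $u\in L^2$, we have $\|u\circ T^k\|\lesssim\|u\|$ uniformly in $k$, and*

$$\|u-f_\theta\|\asymp\|u-g-w\cdot u\circ T\|.$$

*Proof.* Cut $[0,1)$ into $b^k$ intervals that $T^k$ maps onto unit intervals. Bounded distortion gives the first claim. The operator $Lu=w\cdot u\circ T$ therefore satisfies $\|L^k\|\lesssim\bar w^k$, so $\mathrm{Id}-L$ has a bounded inverse. It remains to note that $(\mathrm{Id}-L)(u-f_\theta)=u-g-Lu$. ∎

The next lemma says that a small translation is detectable on every window a few times longer than the translation.

**Lemma 2.4.** *There is an integer $K$ such that, for every $\delta\ne0$, every interval $I$ of length $K|\delta|\le1$ and every $v\in\mathbb R$,*

$$\int_I\big(f(y+\delta)-f(y)-v\big)^2dy\gtrsim|I|\,\omega(I)^2.$$

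*Proof.* Translating $I$ by $\delta$ if necessary, we may assume $\delta>0$. Let $I=[y_0,y_0+K\delta]$ and $E=\sup_I|f(y+\delta)-f(y)-v|$. Adding $K$ consecutive increments gives $|v|\le\omega(I)/K+E$.

Let $J=[y_0,y_0+m\delta]$, with $m\le K$ an integer. The values of $f$ at the points $y_0+i\delta$ of $J$ differ by at most $m(|v|+E)$. Lemma 2.1(b), applied to $J$ and to the intervals between these points, gives

$$c\,(m/K)^{\alpha_+}\omega(I)\le\omega(J)\le\big(m/K+CK^{-\alpha_-}\big)\omega(I)+2mE,$$

where $c$ and $C$ do not depend on $m$ or $K$.

Since $\alpha_+<1$, we can fix the ratio $m/K$ so small that $m/K\le\frac c3(m/K)^{\alpha_+}$. Keeping this ratio, take $K$ so large that $CK^{-\alpha_-}$ obeys the same bound. Then $E\gtrsim\omega(I)$. By Lemma 2.1(b) again, $|f(y+\delta)-f(y)-v|\ge E/2$ on a fixed fraction of $I$. ∎

We can now prove the estimate on which our main results rest. For $f=f_\theta$ and another triple $\tilde\theta$, define the residual

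$$r=f-\tilde g-\tilde w\cdot f\circ\tilde T=(g-\tilde g)+(w-\tilde w)\,f\circ\tilde T+w\,(f\circ T-f\circ\tilde T).\tag{8}$$

If $\tilde\theta\in\Theta$, Lemma 2.3 gives $\|r\|\asymp\|f_\theta-f_{\tilde\theta}\|$. Below, $\omega$, $\mu_2$ and $\zeta_2$ refer to $\theta$.

**Proposition 2.5.** *Let $\theta\in\Theta$, let $\delta>0$, and let $J$ be an interval with $|J|\le1$.*

(i) *If $\tilde\theta$ is any triple of functions with $|\theta-\tilde\theta|\le\delta$ on $J$, and $\delta\lesssim|J|$, then*
$$\int_Jr^2\lesssim\mu_2(J)\,\delta^{\zeta_2}.$$

(ii) *There is $d_0>0$, depending only on the class, with the following property. If $\tilde\theta\in\Theta$, $d(\theta,\tilde\theta)\le d_0$, $K\delta\le|J|$, and $\delta/2\le|T-\tilde T|\le\delta$ on $J$, then*
$$\int_Jr^2\gtrsim\mu_2(J)\,\delta^{\zeta_2}.$$

*Proof.* (i) Cut $J$ into intervals $J'$ of length comparable to $\delta$. For $x\in J'$, both $Tx$ and $\tilde Tx$ lie within $\delta$ of $TJ'$. So (8) gives $|r|\lesssim\delta+\omega(J')\lesssim\omega(J')$. Now sum $|J'|\omega(J')^2\asymp\mu_2(J')\delta^{\zeta_2}$ over $J'$.

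(ii) Put $\eta=d(\theta,\tilde\theta)^{1-1/s}$. By (4), the generators differ by $O(\eta)$ in $C^1$, and also $\delta\lesssim\eta$. Cut $J$ into intervals $J'$ with lengths in $[K\delta,2K\delta]$. Fix one of them, with left endpoint $x_0$, and set

$$\delta_0=\tilde Tx_0-Tx_0,\qquad I=[Tx_0,\,Tx_0+K|\delta_0|).$$

Since $T'>1$, we have $I\subset TJ'$.

For $y=Tx\in I$, we have $\tilde Tx=y+\delta_0+O(\eta\delta)$. By Lemma 2.1(b),

$$f(\tilde Tx)=f(y+\delta_0)+O(\eta^{\alpha_-}\omega(I)).$$

On $J'$, the first two terms of (8) vary by $O(\eta\,\omega(I))$, and $w$ varies by $O(\delta)$. Hence, for some constant $v$,

$$r(x)=-w(x_0)\big[f(y+\delta_0)-f(y)-v\big]+O(\eta^{\alpha_-}\omega(I)).$$

If $d_0$ is small, Lemma 2.4 yields $\int_{J'}r^2\gtrsim|I|\omega(I)^2\asymp\mu_2(J')\delta^{\zeta_2}$. Summing over $J'$ finishes the proof. ∎

We also need to compare the regularities of two signals. Let $\Delta(f,F)$ be the infimum of the $\varepsilon\le1$ for which there is an increasing homeomorphism $H$ of $\mathbb R$, with $H(x+1)=H(x)+1$, such that

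$$|Hx-x|\le\varepsilon,\qquad|\alpha_F(Hx)-\alpha_f(x)|\le\varepsilon,\qquad|\dim H(E)-\dim E|\le\varepsilon$$

for **every** point $x$ and **every** nonempty set $E$. Here $\dim$ is the Hausdorff dimension. If there is no such $\varepsilon$, set $\Delta=1$.

This quantity also controls the multifractal spectrum. Indeed, such an $H$ gives

$$\dim\{h_1-\varepsilon\le\alpha_F\le h_2+\varepsilon\}\ge\dim\{h_1\le\alpha_f\le h_2\}-\varepsilon$$

for all $h_1\le h_2$, and the same inequality with $f$ and $F$ exchanged.

**Lemma 2.6.** *Let $\theta,\tilde\theta\in\Theta$ with $d=d(\theta,\tilde\theta)<1/2$, and put $\eta=d^{1-1/s}$. Then*

$$\Delta(f_\theta,f_{\tilde\theta})+\sup_{0\le q\le2}|\zeta(q)-\tilde\zeta(q)|+|\kappa_s(\theta)-\kappa_s(\tilde\theta)|\lesssim\eta.$$

*Proof.* The two maps have the same degree $b$, so $|T-\tilde T|\le d$ on $\mathbb R$. We use the classical conjugacy [15]. Consecutive terms of the sequence $\tilde T^{-k}T^k$ differ by at most $\Lambda^{-k}d$. Its limit $H$ is continuous, nondecreasing, commutes with integer translations, and satisfies

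$$|H-\mathrm{id}|\lesssim d,\qquad H\circ T=\tilde T\circ H.$$

If $Hx=Hx'$, then $T^kx-T^kx'$ is bounded in $k$, so $x=x'$. Thus $H$ is a homeomorphism.

By (4), the functions $\log\tilde w\circ H-\log w$ and $\log\tilde T'\circ H-\log T'$ are $O(\eta)$. The properties of the pressure give the bound on $\zeta$, and (6) then gives the bound on $\kappa_s$.

Since $H$ commutes with integer translations, $\tilde k(HI)=k(I)$. Also $k(I)\lesssim1+\log(1/|I|)$ for $|I|\le1$. Lemma 2.1(a) now gives

$$\Big|\log\frac{|HI|}{|I|}\Big|+\Big|\log\frac{\tilde\omega(HI)}{\omega(I)}\Big|\lesssim1+\eta\log\frac1{|I|}.\tag{9}$$

As $\Delta\le1$, we may assume that $\eta$ is small. Letting $I$ shrink to $x$ gives $|\alpha_{f_{\tilde\theta}}(Hx)-\alpha_{f_\theta}(x)|\lesssim\eta$. By (9), $H$ and $H^{-1}$ are Hölder of order $1-O(\eta)$, so they change dimensions by $O(\eta)$. ∎

Inequality (9) holds at every finite scale. It thus also controls regularity over a bounded range of scales, the point of view taken in [8].

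## 3. DENOISING BEYOND THE CRITICAL SCALE

### 3.1 The limit of wavelet shrinkage

Let $c_{jk}$ be the coefficients of $f$ in a periodized orthonormal basis of compactly supported $C^1$ wavelets. Suppose that each noisy coefficient is multiplied by the best deterministic factor, chosen with knowledge of $f$. The risk of this *ideal shrinkage* [7] is

$$R^*(f)=\sum_{j,k}\frac{c_{jk}^2}{1+Nc_{jk}^2}.$$

**Proposition 3.1.** *For every $\theta\in\Theta$, $R^*(f_\theta)\gtrsim N^{\kappa_1(\theta)-1}$. The constant also depends on the wavelet.*

*Proof.* Lemma 2.2, with 1 in place of $s$, provides about $N^{\kappa_1}$ disjoint dyadic intervals with $|I|\omega(I)^2\asymp1/N$. Fix one, of length $2^{-j_0}$. Let $m_j$ be the largest value of $2^{j/2}|c_{jk}|$ among the wavelets whose support meets $I$. The expansion of $f$ converges uniformly, so

$$\omega(I)\lesssim\sum_j\min(1,2^{j-j_0})\,m_j.$$

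The wavelets have mean zero. Hence Lemma 2.1(b) gives $m_j\lesssim2^{-(j-j_0)\alpha_-}\omega(I)$ for $j\ge j_0$, and $m_j\lesssim2^{(j_0-j)\alpha_+}\omega(I)$ for $j\le j_0$.

The terms with $|j-j_0|$ above a large constant can therefore be absorbed in the left side. So some wavelet meeting $I$, with $|j-j_0|\lesssim1$, has $c_{jk}^2\gtrsim|I|\omega(I)^2\gtrsim1/N$. Each wavelet arises in this way from a bounded number of intervals. ∎

### 3.2 A denoising scheme that estimates the generator

The scheme has three steps.

- Describe candidate generators with precision $|I|^s$ on the intervals $I$ of a dyadic partition.
- Select the partition and the generator by penalized least squares.
- Return the solution of (2) for the selected generator. This fills in all the finer scales.

The selection uses a standard inequality [4], whose proof we recall.

**Lemma 3.2.** *Suppose that $dY=f\,dx+\sigma\,dB$. Let $(F_m)$ be a countable family in $L^2$, with weights satisfying $\sum_me^{-\ell_m}\le1$. For $0<\varepsilon<1$, let $\hat m$ minimize*

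$$\|F_m\|^2-2\int F_m\,dY+8\sigma^2\ell_m/\varepsilon.$$

*Then, for every $m$,*

$$(1-\varepsilon)\,\mathbb E\|F_{\hat m}-f\|^2\le(1+\varepsilon)\|F_m-f\|^2+8\sigma^2(\ell_m+1)/\varepsilon.$$

*Proof.* Write $\int(F_i-F_m)\,dB=Z_i\|F_i-F_m\|$ with $Z_i$ standard normal. We have

$$2\sigma Z_i\|F_i-F_m\|\le\varepsilon\|F_i-f\|^2+\varepsilon\|F_m-f\|^2+2\sigma^2Z_i^2/\varepsilon.$$

So the criterion at $i$, minus the criterion at $m$, is at least

$$(1-\varepsilon)\|F_i-f\|^2-(1+\varepsilon)\|F_m-f\|^2-\frac{8\sigma^2}{\varepsilon}\Big(\ell_m+\frac{Z_i^2}4-\ell_i\Big).$$

The sum $S=\sum_i\exp(Z_i^2/4-\ell_i)$ has mean at most $\sqrt2$. It is finite almost surely, which shows that the minimum is attained. At $i=\hat m$, the displayed expression is nonpositive. We conclude using $Z_i^2/4-\ell_i\le\log S$ and $\mathbb E\log S\le1$. ∎

The candidates come from the coding argument of Kolmogorov and Tikhomirov [12]. Consider a dyadic partition $\mathcal P$ in which adjacent lengths are comparable, with the constant of Lemma 2.2. Let $x_I$ be the left endpoint of $I$. Label each $\theta\in\Theta$ by the integers

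$$\big\lfloor u^{(i)}(x_I)/|I|^{s-i}\big\rfloor,\qquad u\in\{T,w,g\},\quad0\le i\le p,\quad I\in\mathcal P.$$

Let $\Theta_{\mathcal P}\subset\Theta$ contain one generator for each label that occurs.

By Taylor's formula, generators with the same label differ by $O(|I|^s)$ on each $I$. For the same reason, the integers attached to one interval leave only a bounded number of choices for the next. The first interval has length at least $2^{-\#\mathcal P}$, so it allows $e^{O(\#\mathcal P)}$ choices. Thus $\log\#\Theta_{\mathcal P}\lesssim\#\mathcal P$.

There are at most $4^M$ dyadic partitions with $M$ intervals. For a large constant $C_1$, we may therefore give the weight $C_1\#\mathcal P$ to each $f_{\tilde\theta}$ with $\tilde\theta\in\Theta_{\mathcal P}$. Let $\hat f_N$ be the signal selected by Lemma 3.2, with $\sigma^2=1/N$ and $\varepsilon=1/2$.

**Theorem 3.3.** *Uniformly over $\theta\in\Theta$,*

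$$\mathbb E_\theta\|\hat f_N-f_\theta\|^2\lesssim N^{\kappa_s(\theta)-1}.$$

*Proof.* Take the partition $\mathcal P=\mathcal P(1/N)$ associated with $\theta$, and let $\tilde\theta\in\Theta_{\mathcal P}$ have the same label as $\theta$. By Lemma 2.3 and Proposition 2.5(i),

$$\|f_\theta-f_{\tilde\theta}\|^2\lesssim\sum_{I\in\mathcal P}\mu_2(I)|I|^{s\zeta_2}\le\#\mathcal P/N.$$

The penalty has the same order, and $\#\mathcal P\asymp N^\kappa$. Apply Lemma 3.2. ∎

For the Weierstrass function, $\zeta(q)=q\alpha$. The bound is then

$$N^{-2s\alpha/(1+2s\alpha)}=2^{-2\alpha j^*},\qquad j^*=\frac{n}{1/s+2\alpha}.$$

By Lemma 2.4, $\|W(\cdot+2^{-j})-W\|\gtrsim2^{-j\alpha}$ for large $j$. These increments are therefore recovered with vanishing relative error whenever $j^*-j\to\infty$. This includes scales at which all the coefficients are polynomially smaller than the noise.

### 3.3 Optimality

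**Theorem 3.4.** *Let $\theta$ be interior to $\Theta$, and put*

$$V_N=\{\tilde\theta\in\Theta:\ d(\theta,\tilde\theta)\le N^{-1/(1+2s)}\}.$$

*For large $N$, with constants that may depend on $\theta$,*

$$\inf_F\ \sup_{\tilde\theta\in V_N}\mathbb E_{\tilde\theta}\|F-f_{\tilde\theta}\|^2\asymp N^{\kappa_s(\theta)-1},$$

*where the infimum is over all estimators. The lower bound holds even if $w$ and $g$ are known.*

*Proof.* By Lemma 2.6, $N^{\kappa_s(\tilde\theta)}\asymp N^{\kappa_s(\theta)}$ on $V_N$. The upper bound follows from Theorem 3.3.

For the lower bound, take $t=\gamma/N$, where the small constant $\gamma$ will be chosen last. Put $\mathcal P=\mathcal P(t)$ and $M=\#\mathcal P$. Let $\chi$ be a smooth function supported in $(0,1)$, with $0\le\chi\le1$, that equals 1 on the middle third. Let $\chi_I$ be its copy on $I$, extended periodically. For $\xi\in\{0,1\}^{\mathcal P}$, set

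$$T_\xi=T+a\sum_{I\in\mathcal P}\xi_I|I|^s\chi_I,\qquad\theta_\xi=(T_\xi,w,g).$$

The perturbation has $C^s$ norm $O(a)$. For a small fixed $a>0$, Lemma 2.2 shows that all the $\theta_\xi$ lie in $V_N$. Write $f=f_\theta$, and use the index $\xi$ for objects attached to $\theta_\xi$. By Lemma 2.3 and Proposition 2.5(i),

$$\|f_\xi-f\|^2\le CMt,\tag{10}$$

with $C$ independent of $\gamma$.

We next check that $f_\xi$ oscillates at least as much as $f$, up to a constant, on most intervals. Call $I$ *good* for $\xi$ if $\int_I(f_\xi-f)^2\le c_1|I|\omega(I)^2$. For small $c_1$, Lemma 2.1(c) and the triangle inequality give $\omega_\xi(I)\gtrsim\omega(I)$ on good intervals. By (7),

$$|I|\omega(I)^2/t\asymp|I|^{-(s-1)\zeta_2},$$

and this tends to infinity uniformly on $\mathcal P$. So (10) shows that only $o(M)$ intervals are not good, uniformly in $\xi$.

By Lemma 2.6, $|\zeta_\xi(2)-\zeta_2|$ is at most a negative power of $N$, while $\log(1/|I|)\lesssim\log N$. Hence (7) gives $Q_\xi(I)\gtrsim t$ on good intervals.

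If $\xi_I\ne\xi'_I$, then $|T_\xi-T_{\xi'}|=a|I|^s$ on the middle third of $I$. For large $N$, Proposition 2.5(ii) applies there to the pair $(\theta_\xi,\theta_{\xi'})$. If $I$ is good for $\xi$, it contributes at least $ct$ to the squared norm of the residual. By Lemma 2.3,

$$\|f_\xi-f_{\xi'}\|^2\gtrsim Mt$$

whenever $\xi$ and $\xi'$ differ in at least $M/8$ places.

The Varshamov–Gilbert bound [16, Lemma 2.9] provides at least $2^{M/8}$ words that are this far from each other and from $0$. By (10), the Kullback divergence of each corresponding law from the law under $\theta$ is

$$N\|f_\xi-f\|^2/2\le C\gamma M.$$

For small $\gamma$, this is less than one tenth of the logarithm of the number of words. Fano's inequality [16, Theorem 2.5] then bounds the maximal risk below by a constant times $Mt\asymp N^{\kappa-1}$. ∎

## 4. RECOVERING THE LOCAL REGULARITY FROM NOISY DATA

In general, closeness in $L^2$ says nothing about Hölder exponents. Within a class, it controls all of them. This holds although a signal has several generators: for example, (2) can be iterated.

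Set

$$\beta_1=\Big(1+\frac3{2s\alpha_-}\Big)^{-1},\qquad\beta_2=\Big(1+\frac3{2s(1-\alpha_+)}\Big)^{-1},\qquad\tau=\Big(1-\frac1s\Big)\beta_1\beta_2.$$

**Theorem 4.1.** *There is $d_0>0$ such that, for all $\theta,\tilde\theta\in\Theta$ with $d(\theta,\tilde\theta)\le d_0$,*

$$d(\theta,\tilde\theta)\lesssim\|f_\theta-f_{\tilde\theta}\|^{\beta_1\beta_2}.\tag{11}$$

*Moreover, for each $\theta\in\Theta$ there is a constant $C_\theta$ such that, for all $\tilde\theta\in\Theta$,*

$$\Delta(f_\theta,f_{\tilde\theta})\le C_\theta\|f_\theta-f_{\tilde\theta}\|^\tau.\tag{12}$$

*If $\Theta$ has diameter at most $d_0$, this constant can be taken independent of $\theta$.*

*Proof.* Write $f=f_\theta$. Let $r$ be the residual (8), so that $\|r\|\asymp\|f-f_{\tilde\theta}\|$. In the first two steps we assume $d(\theta,\tilde\theta)\le d_0$, with $d_0$ small.

*Step 1: the map.* Let $\delta=\|T-\tilde T\|_\infty$, and suppose that $\delta>0$. By (4), $|T-\tilde T|\ge\delta/2$ on an interval $J$ of length $c\delta^{1/s}$. This length exceeds $K\delta$ when $d_0$ is small. Since $\mu_2(J)\gtrsim|J|^3$, Proposition 2.5(ii) gives

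$$\|r\|^2\gtrsim\delta^{\zeta_2+3/s}.$$

Proposition 2.5(i), applied to $(\tilde T,w,g)$ on $[0,1]$, gives $\|f\circ T-f\circ\tilde T\|^2\lesssim\delta^{\zeta_2}$. As $2\alpha_-\le\zeta_2\le2$, we obtain

$$\delta+\|f\circ T-f\circ\tilde T\|\lesssim\delta^{\zeta_2/2}\lesssim\|r\|^{\beta_1}.$$

This also holds when $\delta=0$.

*Step 2: the functions $w$ and $g$.* Put

$$r_1=(g-\tilde g)+(w-\tilde w)f\circ T=r-\tilde w\,(f\circ T-f\circ\tilde T).$$

By Step 1, $\|r_1\|\lesssim\|r\|^{\beta_1}$. Let $d_1$ be the maximum of $|g-\tilde g|+|w-\tilde w|$. We may assume that it is positive. Suppose it is attained at $x_1$, and let $u$ and $v$ be the values of $g-\tilde g$ and $w-\tilde w$ there.

Take an interval $J\ni x_1$ of length $\rho\le1$. By Lemma 2.1(c) on $TJ$, the root mean square of $u+v\,f\circ T$ over $J$ is at least $c|v|\omega(J)$. It is also at least $|u|-|v|\|f\|_\infty$. Hence it is at least $c'd_1\rho^{\alpha_+}$.

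By (4), $r_1$ differs from $u+v\,f\circ T$ on $J$ by $O(\rho\,d_1^{1-1/s})$. Choose $\rho^{1-\alpha_+}=c''d_1^{1/s}$, with $c''$ so small that this error is at most half the lower bound. Then

$$\|r_1\|\gtrsim d_1\rho^{\alpha_++1/2}\ge d_1\rho^{3/2}\gtrsim d_1^{1/\beta_2}.$$

Together with Step 1, this proves (11). Lemma 2.6 then gives (12), with a uniform constant, whenever $d(\theta,\tilde\theta)\le d_0$.

*Step 3: distant generators.* Let $Z=\{\theta'\in\Theta:f_{\theta'}=f\}$. If $\tilde\theta$ is within $d_0$ of some $\theta'\in Z$, apply the preceding result to $(\theta',\tilde\theta)$. Both sides of (12) depend only on the signals.

The generators at distance at least $d_0$ from $Z$ form a compact set. On this set $\|f-f_{\tilde\theta}\|$ is bounded below by a positive number, and $\Delta\le1$. So (12) holds there too, for $C_\theta$ large enough. ∎

The output $\hat f_N$ always has a generator in $\Theta$. Theorem 3.3 and Jensen's inequality therefore give the following result.

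**Corollary 4.2.** *For every $\theta\in\Theta$,*

$$\mathbb E_\theta\,\Delta(f_\theta,\hat f_N)\le C'_\theta\,N^{-\tau(1-\kappa_s(\theta))/2}.$$

These bounds are summable over $N=2^n$, so $\Delta(f_\theta,\hat f_N)\to0$ almost surely. The exponent is positive for every $s>1$. For fixed $\alpha_\pm$, it equals $1/2-O(1/s)$.

We now show that the exponent $1/2$ cannot be exceeded, and that the change of time cannot be omitted.

**Proposition 4.3.** *Let $V$ be a neighbourhood of $\theta$ in $\Theta$, and let $F$ be any denoiser.*

(i) *If $\theta$ is interior, then $\sup_{\tilde\theta\in V}\mathbb E_{\tilde\theta}\Delta(f_{\tilde\theta},F)\gtrsim N^{-1/2}$ for large $N$.*

(ii) *Suppose that $\alpha_{f_\theta}$ takes two values $h_1\ne h_2$, and that $\Theta$ contains the generators $(T(\cdot-t)+t,\ w(\cdot-t),\ g(\cdot-t))$ for all small $t$. Then, for every $N$,*

$$\sup_{\tilde\theta\in V}\mathbb E_{\tilde\theta}\sup_x|\alpha_F(x)-\alpha_{f_{\tilde\theta}}(x)|\ge|h_1-h_2|/2.$$

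*Proof.* (i) Take $\tilde\theta=(T,e^{-t}w,g)$ with $t=N^{-1/2}$. By Lemma 2.3, $\|f_\theta-f_{\tilde\theta}\|\lesssim t$. The total variation distance between the two laws of $Y$ therefore stays away from 1.

By Lemma 2.1(a), $\tilde\omega(I)\asymp e^{-tk(I)}\omega(I)$. Hence $\inf\alpha_{f_{\tilde\theta}}\ge\inf\alpha_{f_\theta}+ct$. A change of time does not affect these infima, so $\Delta(f_\theta,F)+\Delta(f_{\tilde\theta},F)\ge ct$. Integrate this inequality against the minimum of the two laws.

(ii) Write $f=f_\theta$. By Lemma 2.1(a), $\alpha_f\circ T=\alpha_f$, so every nonempty level set of $\alpha_f$ is dense. There are thus arbitrarily small $t$ for which $\alpha_f(x)=h_1$ and $\alpha_f(x-t)=h_2$ at some point $x$. The losses of $F$ for $f$ and for $f(\cdot-t)$ then add up to at least $|h_1-h_2|$. The total variation distance between the two laws tends to 0 with $t$. ∎

## 5. A POLYNOMIAL-TIME SCHEME

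The search of Section 3.2 involves exponentially many candidates. We replace it by repeated fractal coding. At each pass, the data are fitted by rescaled pieces of the previous estimate. We count arithmetic operations, Gaussian draws and root finding for polynomials of bounded degree as elementary steps.

Fix an integer $A\ge2$ and a number $\rho\in(0,1)$. Constants in this section may depend on both.

A *code* $\Phi$ consists of a dyadic partition into $|\Phi|$ intervals of length at least $1/N$, and of three polynomials $T_I,w_I,g_I$ in $x-x_I$ for each interval $I$. They have degree less than $A$ and coefficients in $N^{-A}\mathbb Z\cap[-N,N]$. The code acts on bounded periodic functions by

$$\Phi u=g_I+w_I\cdot u\circ T_I\quad\text{on }I.$$

It is *contracting* if $\|\Phi u-\Phi v\|\le\rho\|u-v\|$ for all $u,v$. Let $\Pi$ be the orthogonal projection onto step functions of mesh $N^{-A}$.

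Choose $\varepsilon\in(0,1)$ with $\rho'=\rho^2(1+\varepsilon)^2/(1-\varepsilon)<1$, and $m=O(n)$ with $(\rho')^m\le1/N$. The scheme is as follows.

- Form $m$ independent observations $Y_i$ of $f$, with noise variance $\sigma^2=m/N$. For this, set $Y_i=Y+\sigma(B_i-\bar B)$, where the $B_i$ are simulated independent Brownian motions and $\bar B$ is their average.
- Start from $F_0=0$. For $i=1,\dots,m$, use $Y_i$ and Lemma 3.2 to select $F_i$ among all the functions $\Pi\Phi F_{i-1}$. The weights are $C_An|\Phi|$, which are admissible for a large constant $C_A$.

Only increments on the mesh $N^{-A}$ are used. The criterion is a sum over the intervals of the partition, with $N^{O(1)}$ choices on each interval. It is minimized exactly by pruning the dyadic tree from the bottom up [6]. The total cost is $N^{O(1)}$.

The first guarantee requires no self-similarity.

**Theorem 5.1.** *For every bounded periodic signal $f$ and every contracting code $\Phi$,*

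$$\mathbb E\|F_m-f\|^2\le C\Big(\|\Phi f-f\|^2+\frac{n^2|\Phi|}N+\|f-\Pi f\|^2+\frac{\|f\|^2}N\Big),$$

*where $C$ depends only on $A$ and $\rho$.*

*Proof.* Put $e=\|\Phi f-f\|+\|f-\Pi f\|$. Then

$$\|\Pi\Phi F_{i-1}-f\|\le\rho\|F_{i-1}-f\|+e.$$

Apply Lemma 3.2 conditionally on $Y_1,\dots,Y_{i-1}$. This gives

$$\mathbb E\|F_i-f\|^2\le\rho'\,\mathbb E\|F_{i-1}-f\|^2+C\big(e^2+\sigma^2n|\Phi|\big).$$

Iterating $m$ times proves the claim. ∎

**Corollary 5.2.** *Assume that $A\ge\max(s,1/(2\alpha_-))$ and that $N$ is large.*

(i) *Uniformly over $\theta\in\Theta$,*
$$\mathbb E_\theta\|F_m-f_\theta\|^2\lesssim(n^2/N)^{1-\kappa_s(\theta)}.$$

(ii) *If $s\ge2$, one can compute from $F_m$, in $N^{O(1)}$ steps, a spline generator $\hat\theta$ such that $f_{\hat\theta}$ obeys the same risk bound. Moreover, for each $\theta\in\Theta$ there are $C,c>0$ with*
$$\mathbb E_\theta\Delta(f_\theta,f_{\hat\theta})\le CN^{-c}.$$

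*Proof.* (i) Let $f=f_\theta$. For each $k\ge1$, the triple

$$\theta_k=\Big(T^k,\ w_k,\ \sum_{i<k}w_i\cdot g\circ T^i\Big)$$

also generates $f$. For fixed $k$, these triples form a class.

Take $t=n^2/N$. By Lemma 2.2, the intervals of $\mathcal P(t)$ have length at least $1/N$ for large $N$. Let $\Phi$ be the code on $\mathcal P(t)$ given by the rounded Taylor polynomials of $\theta_k$ of degree $p$. On $I$, they differ from $\theta_k$ by at most $C_k|I|^s$. Proposition 2.5(i) gives

$$\|\Phi f-f\|^2\le C'_k\,t^{1-\kappa}.$$

Also $n^2|\Phi|/N\lesssim t^{1-\kappa}$ and $\|f-\Pi f\|^2\lesssim N^{-2A\alpha_-}\le1/N$.

It remains to choose $k$ so that $\Phi$ is contracting. When $N$ is large in terms of $k$, we have on each $I$

$$|w_I|\le2\bar w^k,\qquad T_I'\ge\tfrac12\sup_{3I}(T^k)',\qquad T_I(I)\subset T^k(3I).$$

Changing variables twice gives

$$\int_I|w_I\cdot u\circ T_I|^2\le8\bar w^{2k}\int_{3I}|u\circ T^k|^2.$$

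By Lemma 2.2, the intervals $3I$ have bounded overlap. By Lemma 2.3, the sum over $I$ is then at most $C\bar w^{2k}\|u\|^2$, with $C$ independent of $k$. Fix $k$ with $C\bar w^{2k}\le\rho^2$ and apply Theorem 5.1.

(ii) Let $\Theta^+$ be the compact set of all generators of smoothness 2 satisfying

$$w\le\frac{1+\bar w}2,\qquad wT'\ge\frac{1+\Lambda}2,$$

whose derivatives of orders 0, 1 and 2 are bounded on $[0,1]$ by a large constant $R$. Then $\Theta\subset\Theta^+$.

Put $h=N^{-A}$. Let $\mathcal S\subset\Theta^+$ consist of the triples of quadratic splines with knots in $h\mathbb Z$ and B-spline coefficients in $h^2\mathbb Z$. Choose $\hat\theta\in\mathcal S$ to minimize

$$\|F_m-g-w\cdot F_m\circ T\|^2.$$

On each mesh interval, this criterion and the constraints involve only three consecutive coefficients of each spline. Each coefficient has $O(h^{-2})$ possible values. After enumerating the degree $b$ and the initial coefficients, dynamic programming finds $\hat\theta$ in $N^{O(1)}$ steps.

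To bound the error, let $\theta^*$ have as coefficients the rounded values of $\theta$ at the centres of the B-splines. It differs from $\theta$ by $O(h^2)$, its first derivatives differ by $O(h)$, and its second derivatives are bounded. So $\theta^*\in\mathcal S$ when $R$ and $N$ are large. Lemma 2.3 holds on $\Theta^+$, and with the minimality of $\hat\theta$ it gives

$$\|f_{\hat\theta}-F_m\|\lesssim\|F_m-g^*-w^*\cdot F_m\circ T^*\|\lesssim\|F_m-f\|+h^{2\alpha_-}.$$

Since $h^{2\alpha_-}\le1/N$, the risk bound follows from (i).

Finally, the generators in $\Theta^+$ with a Lipschitz signal form a compact set, by the remark after Lemma 2.1. For small $e_0>0$, the set

$$\{\theta'\in\Theta^+:\ \|f_{\theta'}-f\|\le e_0\}$$

is therefore a class of smoothness 2 containing $\theta$. Theorem 4.1 gives $\Delta(f,f_{\theta'})\le C\|f-f_{\theta'}\|^{\tau'}$ on this class, for some $\tau'\in(0,1)$. Since $\Delta\le1$, the inequality extends to $\Theta^+$ with a larger constant. Apply it to $\hat\theta$ and use Jensen's inequality. ∎

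We end with the limits of these results. Apart from Theorem 5.1, they concern signals that satisfy (2) exactly and have exponents in $(0,1)$. They are proved in the model (1), where scales finer than $n$ are also observed, and not for $N$ point samples. We do not claim that the exponent in Corollary 4.2 is optimal for finite $s$. The cost of the last scheme is a polynomial of high degree, and we report no numerical experiments.
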